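# An Online Energy Sharing Protocol with Nearly the Fewest Messages for a Regional Data Center Cluster

Claude

*Autonomous unpublished manuscript*

## Abstract

Data centers in a regional cluster can lower their electricity cost by sharing energy, but the usual distributed algorithms make all of them negotiate in every time slot. This paper asks how close an online protocol can come to the number of trades needed by a planner with perfect forecasts. Each of $I$ data centers has a workload queue of capacity $Q$ and an arbitrary sequence of net loads that only it observes. The cost is the energy exchanged with the grid plus the number of messages. We give a randomized protocol whose expected cost over $T$ slots is $O(\log(IQ)\log(IQT))$ times the offline optimum on every input, with the queue limits kept exactly. With a polylogarithmic margin on the queue capacity, the factor on the planner's energy cost can be brought arbitrarily close to one. The protocol uses random bits and broadcasts. If either is removed, the best possible ratio becomes $\Omega(\min\{I,Q\})$. With both, it is still $\Omega(\min\{Q,\log(IQ)\})$.

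**Keywords:** data center; energy sharing; message complexity; distributed coordination; online algorithm

## Nomenclature

**Parameters**

| Symbol | Meaning |
|---|---|
| $I$, $T$ | Numbers of data centers (DCs) and time slots |
| $Q$ | Capacity of a workload queue |
| $\xi_i$ | Net load of DC $i$ |
| $K_i$ | Feasible integer accounts of DC $i$ |
| $\rho$ | $\log(IQ)\log(IQT)$, with logarithms to base 2 |

**Decision variables**

| Symbol | Meaning |
|---|---|
| $q_i$ | Queue length |
| $g_i$, $u_i$ | Net energy received from the grid and from other DCs |
| $a_i$ | Account (cumulative net energy received) |
| $z$ | Cumulative net grid purchase ordered by the coordinator |
| $[L_i,R_i]$ | Range of accounts that DC $i$ offers to the coordinator |

## 1. Introduction

Energy sharing lets the DCs of a regional cluster offset each other's shortages. Huang, Yan and Chen [1] combine it with a Lyapunov method that keeps workload queues within hard limits. They settle each slot by the alternating direction method of multipliers (ADMM) and truncate the iterations to save time. Even so, every DC communicates in every slot. A DC with room in its queue can absorb a mismatch on its own, so a planner who knew the future might arrange very few trades. We ask whether a prediction-free protocol can be nearly as quiet as this planner.

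Work on energy systems has reduced the coordination burden by event triggering [2] and by forming small coalitions [3]. The trade-off between storage and line capacity was quantified for stochastic inputs in [4, 5]. None of these results compares the communication of a protocol with the least that a given input requires.

Such comparisons are known in distributed monitoring. Yi and Zhang [6] obtained a logarithmic ratio for tracking one number at one site. Mäcker et al. [7] used a broadcast channel to track the largest of many numbers. A constraint on a *sum* of private numbers is traditionally maintained by dividing the slack among the sites [8, 9]. Redividing the slack involves all sites, even when one trade would suffice.

The closest online problem is paging. Its deterministic ratio is linear in the cache size [10], and its randomized ratio is logarithmic [11], also for pages of different sizes [12, 13]. Energy sharing differs in three ways. A queue has two limits, and the coordinator cannot hold unused energy. The amount that a DC can spare is unknown and changes over time. Finally, learning anything about a DC costs a message. Convex body chasing allows two-sided constraints, but it measures movement in a norm, and its ratios are polynomial in the dimension [14] unless constraints may be violated [15].

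The paper makes two contributions.

1) **A protocol with a polylogarithmic ratio.** DCs offer ranges of energy, and the coordinator uses the widest ranges first. Occasional broadcast auctions search for wider ones. A potential function shows that a costly use of a narrow range is either matched by a cost of the planner or signals that an auction is likely to make progress. We know of no earlier competitive guarantee for this problem.

2) **Lower bounds.** Deterministic protocols, and randomized protocols without broadcast, have ratio $\Omega(\min\{I,Q\})$. When $I>Q$, this is within a constant factor of the ratio of not sharing at all, for net loads bounded by $2Q$.

We borrow the midpoint rule from [6], the multiplicative growth of weights from [12], and the order of bidding from priority sampling [16]. The lower bounds that allow free information adapt arguments of [6, 10, 11].

Section 2 sets up the model. Sections 3 and 4 give the protocol and its guarantees. Section 5 studies hard inputs, and Section 6 concludes. Proofs are in the appendices.

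## 2. Mathematical Formulation

### 2.1 System Overview

There are $I\ge3$ DCs and a coordinator that stores no energy. As in [1], workload is measured by the energy needed to process it. The net load $\xi_i(t)$ is the workload arriving at DC $i$ minus its renewable generation. We retain the back-end queues, grid trading and energy sharing of [1], and we assume the following.

**A1:** The buying and selling prices $p^{\rm b}>p^{\rm s}$ are constant and common to all DCs.

**A2:** The limits on processing rates and on shared energy do not bind.

**A3:** The net loads do not depend on the random bits of the protocol. They are otherwise arbitrary real numbers.

### 2.2 Modeling of Data Centers and Communication

Starting from $q_i(0)\in[0,Q]$, the queues satisfy
$$
q_i(t)=q_i(t-1)+\xi_i(t)-g_i(t)-u_i(t)\in[0,Q],\qquad \sum_i u_i(t)=0. \tag{1}
$$
A net purchase $g$ costs $\frac12(p^{\rm b}-p^{\rm s})|g|+\frac12(p^{\rm b}+p^{\rm s})g$. The sum of the second terms is fixed by the input and the final backlog, so we count only the first.

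We choose the energy unit so that this first term charges as much for one unit as for one message. Thus $Q$ is the value of a full queue in messages, and it is large when messages are cheap. We assume $Q\ge4$.

In slot $t$, DC $i$ alone observes $\xi_i(t)$. Communication then proceeds in synchronous rounds. A message from a DC to the coordinator, a message to one DC, and a broadcast each cost one. Silence is free. A DC can use the grid on its own, but $u_i(t)\neq0$ requires that it send or receive an individual message in slot $t$. The cost of a protocol is
$$
\mathrm{Cost}=\sum_{i,t}|g_i(t)|+\text{number of messages}.
$$

### 2.3 Offline and Centralized Benchmark

For a schedule satisfying (1), let $G=\sum_{i,t}|g_i(t)|$, and let $M$ be the number of pairs $(i,t)$ with $u_i(t)\ne0$. The planner knows the whole input and solves
$$
\textbf{P1:}\qquad \mathrm{OPT}=\min\,(G+M)\quad\text{s.t. (1)}.
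$$
The *ratio* of a protocol is the least $r$ such that $\mathbb E[\mathrm{Cost}]\le r\cdot\mathrm{OPT}$ on every input of length $T$. Below, $C$ denotes absolute constants.

## 3. Online Algorithm

### 3.1 Problem Modification

Let $S_i(t)=q_i(0)+\sum_{\tau\le t}\xi_i(\tau)$. The queue limits say that the cumulative energy received by DC $i$ lies in $[S_i(t)-Q,S_i(t)]$. Fix a lot size $h\ge1$ and put
$$
K_i(t)=\mathbb Z\cap\big[(S_i(t)-Q)/h-2,\;S_i(t)/h+2\big].
$$
This set has at most $N=\lceil Q\rceil+5$ points. We first solve an integer problem.

**P2:** Maintain accounts $a_i(t)\in K_i(t)$, starting from zero, with few messages and small total variation of $z(t)=\sum_i a_i(t)$.

The protocol has a parameter $\varepsilon\in[1/Q,1]$. With a sufficiently small absolute constant $c>0$, set
$$
\lambda_t=5\ln(INt/\varepsilon),\qquad B_t=\lceil270+40\lambda_t\rceil,\qquad p=\frac{c\,\varepsilon}{\log(IN)} .
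$$

### 3.2 Range-Based Method

#### 3.2.1 Construct the Offered Ranges

DC $i$ keeps three things.

- **An anchor $f_i$ and an integer interval $P_i$.** Initially $f_i=0$ and $P_i=\{0\}$. In each slot, $P_i$ is intersected with $K_i(t)$. If the result is empty, the DC *restarts* with $P_i=K_i(t)$. At a restart, or when $f_i\notin P_i$, the anchor is reset to a median of $P_i$.
- **A set of markers.** These are integers created in auctions. There are none initially, and a marker is deleted as soon as it leaves $K_i(t)$.
- **A weight $y_i(x)$ for each $x\in K_i(t)$.** It is set to $y_0=1/(IN)$ initially and whenever $x$ enters $K_i(t)$.

The offered range $[L_i,R_i]$ is the smallest interval containing the anchor and the markers. Its width is $w_i=R_i-L_i$. Every integer in it is feasible. The DC reports each change of its range, and the coordinator then moves $a_i$ to the nearest point of the new range.

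#### 3.2.2 Restore the Balance

Let $D=\sum_i a_i-z$. While $D>0$, the coordinator repeats the following step.

**(a)** If some DC has $a_i>L_i$, choose such a DC of largest width and lower $a_i$ by $\min\{D,a_i-L_i\}$. The move is *full* if it goes from $R_i$ to $L_i$. Its *class* is the least integer $k\ge0$ with $w_i\le4^k$. After a full move, hold a downward auction with floor $4^{k+1}$ with probability $c/B_t$.

**(b)** Otherwise, with probability $p$, make a *grid trade* by raising $z$ by one. With probability $1-p$, hold a downward auction with floor $1$.

For $D<0$, use the mirror image, with upward moves and upward auctions.

#### 3.2.3 Search for Wider Ranges

Consider a downward auction with floor $\sigma$. For every power of two $s\in[\sigma,N]$, DC $i$ forms the band
$$
\{x\in K_i(t):\ s\le L_i-x<2s\},
$$
where $L_i$ keeps its value from the start of the auction. Let $Y$ be the total weight of the band.

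A *trial* of the pair $(i,s)$ selects at most one point of the band, choosing $x$ with probability $y_i(x)/\max\{1,Y\}$.

- If $x$ is selected, the DC creates the markers $x$ and $L_i-\lceil s/2\rceil$ and reports. This report is a *bid*.
- If no point is selected, the DC silently doubles all weights in the band.

The auction passes through levels $\ell=\ell_0,\ell_0/2,\dots,1$, one per round, where $\ell_0$ is the least power of two with $\ell_0\ge IN$. Each pair draws an independent uniform $\theta\in[0,1]$. It makes its only trial at the first level with $\theta\le s/\ell$. The auction ends after level 1, or earlier after the first level by which $B_t$ bids have arrived.

### 3.3 Performance Guarantee

**Proposition 1.** Let $a^*$ be any offline solution of P2. Suppose that it makes $M^*$ coordinate changes and that $z^*=\sum_i a_i^*$ has total variation $G^*$. The protocol is always feasible for P2, and its number $\hat G$ of grid trades and its messages satisfy
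$$
\mathbb E[\hat G]\le G^*+\varepsilon M^*,\qquad \mathbb E[\text{messages}]\le C\rho\,(M^*+G^*/\varepsilon).
$$

Appendix A gives the proof. Returning to the original problem gives the main result.

**Proposition 2.** Take $h=\varepsilon=1$, and let each DC make the smallest additional grid exchange that keeps its queue in $[0,Q]$. Then (1) always holds, and on every input
$$
\mathbb E[\mathrm{Cost}]\le C\log(IQ)\log(IQT)\cdot\mathrm{OPT}.
$$

This version does not need to know $T$. The next version removes the logarithmic factor from the planner's energy cost.

**Proposition 3.** Take $h=\rho/\varepsilon^2$ and make no additional grid exchange. Then every queue stays in $[-2h,Q+2h]$. For every offline schedule that satisfies (1),
$$
\mathbb E[\mathrm{Cost}]\le(1+C\varepsilon)\,G+C\rho M/\varepsilon .
$$

After a shift of origin, Proposition 3 uses $4h$ extra units of queue capacity. Both propositions are proved in Appendix B.

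## 4. Distributed Implementation

Net loads, weights and markers stay at the DCs. The coordinator stores the offered ranges, the accounts and $z$. Every message carries a constant number of integers. An auction takes $O(\log(IQ))$ rounds and two broadcasts, one to open it and one to close it.

**Algorithm 1 (one time slot)**

1. Each DC updates its anchor, markers and weights. It reports if its range has changed.
2. The coordinator projects the accounts onto the reported ranges.
3. It repeats the steps of Section 3.2.2 until $D=0$.
4. If $z$ has changed, it assigns the net purchase $h\Delta z$ to one DC $i_0$ that reported in this slot.
5. It sets $u_i=h\Delta a_i-h\Delta z\,\mathbf 1\{i=i_0\}$. It sends an order to $i_0$ and to every DC whose account has changed.

The transfers sum to zero, so they can be carried out as pairwise trades among the DCs that receive orders. If no range changes in step 1, the slot uses no messages.

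## 5. Case Studies

The cases in this section are analytic worst cases. No simulation is reported.

### 5.1 Setup

Start with empty queues and call DCs $1,\dots,m$ *candidates*, where $m\le I-1$. A *cycle* has $m+1$ slots.

- In the first slot, $S_I$ jumps to $2Q$. The candidates stay *idle*, with $S_i=0$. All other DCs have $S_i=Q$.
- In each of the next $m-1$ slots, one idle candidate is *loaded* to $S_i=Q$.
- In the last slot, all $S_i$ return to zero.

The planner lets DC $I$ borrow $Q$ from the candidate that stays idle and repays it in the last slot. This costs 4. An online protocol must find that candidate, keep changing lenders, or pay the grid.

### 5.2 Performance Comparisons

**Proposition 4.** Let $T\ge I+\log Q$ and $m_0=\min\{I-1,\lfloor Q\rfloor\}$.

(i) Every deterministic protocol has ratio at least $m_0/8$.

(ii) Every randomized protocol without broadcasts has ratio at least $m_0/32$.

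(iii) Every randomized protocol has ratio $\Omega(\min\{Q,\log(IQ)\})$.

Parts (i) and (iii) hold even if the coordinator sees all current and past net loads for free.

Appendix C gives the proof. Its estimates hold cycle by cycle, so an additive constant cannot avoid them over long horizons.

For comparison, suppose $|\xi_i(t)|\le2Q$, as in these inputs. An offline account then changes by at most $3Q$ in one slot. By inequality (B.1), a cluster that never shares and uses the grid only when forced pays at most $G+3QM$. Thus, for $I>Q$, the protocols in (i) and (ii) improve on its worst-case ratio by at most a constant factor.

## 6. Conclusion

We compared the communication of online energy sharing with the trades of a planner who knows the future. There are three findings.

1. A factor $O(\log(IQ)\log(IQT))$ is achievable on every input, with exact queue limits.
2. A small queue margin brings the factor on the planner's energy cost close to one.
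3. Both randomization and broadcast are necessary for a polylogarithmic ratio.

When $Q\ge\log I$, a factor $\log(IQT)$ separates the upper and lower bounds, and we have not closed this gap. Binding rate limits, lossy batteries and varying prices are also left open.

## Appendix A. Proof of Proposition 1

Fix the input and $a^*$. Every move or grid trade reduces $|D|$ by at least one without reversing its sign. So each slot ends almost surely with feasible accounts, and all counts below have finite expectation.

If $M^*=0$, then $0\in K_i(t)$ throughout and the protocol does nothing. Assume $M^*\ge1$. We describe downward steps and auctions. Upward ones are symmetric, and all counts include both.

At any moment, define
$$
d_i=L_i-a_i^*,\qquad b_i=\min\{a_i^*,f_i\},\qquad o_i=b_i-L_i .
$$
Since $f_i\ge L_i$, we have $o_i=-d_i$ if $d_i>0$, and $0\le o_i\le-d_i$ otherwise. Put
$$
U_\sigma=\sum_{i:\,d_i\ge\sigma}d_i\le IN,\qquad O_\sigma=\sum_{i:\,o_i\ge\sigma/2}o_i .
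$$
Thus $U_\sigma$ measures room that the planner uses but the DCs do not offer, and $O_\sigma$ measures offered room that the planner does not use. An auction with floor $\sigma$ is *useful* if $U_\sigma>O_\sigma$ at its start.

### A.1 Counting progress

Call a pair $(i,s)$ *near* if $s/2\le d_i<2s$, and *exact* if $s\le d_i<2s$, at the start of the auction. A *progress event* is a bid by a near pair or a trial by an exact pair.

**Lemma 1.** There are at most $(1+\log N)M^*$ anchor resets and $CM^*\log(IN)$ progress events.

*Proof.* A restart certifies that $a_i^*$ has changed since the previous restart, or since time zero. So there are at most $M^*$ restarts. There is no reset before a DC's first restart. Between restarts, $|P_i|$ at least halves from one reset to the next. This proves the first claim.

Cut the time axis of each DC at its restarts and at the changes of $a_i^*$. In the initial period, $a_i^*=f_i=0$, so $d_i\le0$ and no progress event occurs. There are at most $2M^*$ other periods in total. Fix one of them.

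Suppose a marker $x\ge a_i^*$ is created. Then $L_i\le x$ for the rest of the period. This is clear while the marker exists. If it is deleted in slot $t$, then $\max K_i(t)<x$, because $a_i^*\in K_i(t)$. From then on, $L_i\le f_i\le\max K_i(t)$.

A near bid creates the marker $L_i-\lceil s/2\rceil\ge a_i^*$. All later values of $d_i$ in the period are therefore at most $3/4$ of the present one. A DC has at most two near pairs per auction, so the period contains $O(\log N)$ near bids.

The band of an exact pair contains $a_i^*$. An exact trial either gives a near bid or doubles $y_i(a_i^*)$. The latter requires $y_i(a_i^*)<1$, and this weight is never reset within the period. So it is doubled at most $1+\log(IN)$ times. ∎

### A.2 Controlling the weights

The times of the auctions depend on earlier random choices. The following martingale bound allows for this dependence.

Fix a slot $t$, a floor $\sigma\le N$, and a level $\ell\le IN$. For powers of two $r\ge\sigma/2$, let
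$$
W_{i,r}=\{x\in K_i(t):\ r\le b_i(t)-x<2r\},\qquad c_r=\min\{1,r/\ell\}.
$$
These sets are deterministic, because the anchors depend only on the input.

A trial of DC $i$ in slot $t'\le t$ *hits* $W_{i,r}$ if two conditions hold:

- it selects a point of $W_{i,r}$ that belongs to all of $K_i(t'),\dots,K_i(t)$;
- $W_{i,r}$ has not been hit before.

Order the executed trials in time, breaking ties in a fixed way. Let $H$ be the running sum of $c_r$ over hits. Let $A$ be the running sum of the conditional means of the increments of $H$.

These increments lie in $[0,1]$, where $e^{-v}\le1-v/2$. Hence $\exp(A/2-H)$ is a nonnegative supermartingale starting at one. By the maximal inequality, with probability at least $1-e^{-\lambda_t}$ we have at all times
$$
A\le2H+2\lambda_t. \tag{A.1}
$$
Call a moment of slot $t$ *regular* if (A.1) holds at that moment for all $\sigma$, all $\ell$ and both directions. Slot $t$ contains an irregular moment with probability at most $2(IN)^2e^{-\lambda_t}$.

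Two facts hold between the auctions of slot $t$. First, a hit leaves a marker that still exists, so a set that has been hit has $r\le o_i$. Consequently,
$$
H\le2O_\sigma/\ell. \tag{A.2}
$$
Second, each doubling of $y_i(x)$ occurs in a trial that selects $x$ with probability equal to its weight at that time. Summing over the doublings since the last reset gives
$$
\sum_{(i,r):\,r>o_i}c_r\sum_{x\in W_{i,r}}\big(y_i(x)-y_0\big)\le A, \tag{A.3}
$$
because none of these sets has been hit.

### A.3 Cost and progress of an auction

**Lemma 2.** Given the past, an auction in slot $t$ has at most $5B_t$ bids in expectation. If it is useful and starts at a regular moment, it produces a progress event with probability at least $1/4$.

*Proof.* The bands of a DC are disjoint. So the pairs act independently in an auction that is never stopped early, and we couple the actual auction with that one.

Let $n_j$ be its number of bids through level $\ell_0/2^j$, and let $\mu_j=\mathbb E n_j$. Then $\mu_0\le2$ and $\mu_j\le2\mu_{j-1}$. Given that a specified pair bids at level $\ell_0/2^j$, the actual auction reaches that level with probability at most $\Pr(n_{j-1}\le B_t)$. If $\mu_{j-1}\ge2B_t$, Chernoff's bound makes this at most $e^{-\mu_{j-1}/8}\le e^{-\mu_j/16}$. The expected number of actual bids is therefore at most
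$$
4B_t+\sum_{j\ge1}(\mu_j-\mu_{j-1})e^{-\mu_j/16}\le4B_t+16\le5B_t .
$$

For the second claim, choose the level $\ell$ with $U_\sigma/2<\ell\le U_\sigma$. A pair is scheduled by this level with probability $\min\{1,s/\ell\}$. Pairs that are not near are of two kinds.

*Pairs with $d_i\ge2s$ or $o_i\ge s/2$.* Summing geometric series, the expected number of these scheduled by level $\ell$ is at most
$$
(U_\sigma+4O_\sigma)/\ell<10.
$$

*Pairs with $d_i<s/2$ and $o_i<s/2$.* Here $|o_i|<s/2$. Each point of the band lies in some $W_{i,r}$ with $r\ge s/2>o_i$, and $\min\{1,s/\ell\}\le2c_r$. A trial bids with probability at most the weight of its band. By (A.1)–(A.3), the expected number of bids from these pairs by level $\ell$ is at most
$$
INy_0+2A\le17+4\lambda_t.
$$

The two bounds add up to at most $B_t/10$. By Markov's inequality, with probability at least $9/10$, fewer than $B_t$ bids by level $\ell$ come from pairs that are not near.

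Each DC with $d_i\ge\sigma$ has an exact pair $(i,s_i)$ with $d_i/2<s_i\le\ell$. Hence $\sum_i s_i/\ell\ge1/2$. Some exact pair is scheduled by level $\ell$ with probability at least $1-e^{-1/2}>0.39$.

With probability at least $1/4$, both events occur. Then either the exact trial takes place, or the auction stops earlier and has received a near bid. ∎

Let $V$ count the useful auctions that start at regular moments. Lemmas 1 and 2 give
$$
\mathbb E V\le CM^*\log(IN). \tag{A.4}
$$

### A.4 Counting moves

Let $X$ count reports, including bids, and let $F$ count full moves. Each bid creates two markers, and each marker is deleted at most once. By Lemma 1,
$$
X\le3\cdot\text{bids}+(1+\log N)M^*. \tag{A.5}
$$

There are at most $3X$ moves that are not full. Indeed, at most one move per slot makes $D=0$, and such a slot contains a report. Any other move that is not full takes an account from the interior of its range to an endpoint. An account enters the interior only through a report or a move that makes $D=0$.

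Let $\hat a_i$ be the projection of $a_i^*$ onto $[L_i,R_i]$, and let $e_i=\hat a_i-a_i^*$. Define
$$
Z_k=z^*-z+\sum_{i:\,w_i\le4^k}(a_i-\hat a_i)+\sum_{i:\,|e_i|<4^{k+1}}e_i,
\qquad
\Phi=\sum_{k\ge0}4^{-k}|Z_k| .
$$
Initially $\Phi=0$. Since $|a_i-\hat a_i|\le w_i$, the terms of one DC have total weighted absolute value at most $4/3+16/3$. Any change of $(a_i,a_i^*,L_i,R_i)$ at one DC therefore changes $\Phi$ by less than 14. A unit change of $z$ or $z^*$ changes it by at most $4/3$.

Consider a downward full move of width $w$ and class $k$. Just before it, $D\ge w$, and every DC with $w_i>4^k$ has $a_i=L_i$. Put $\sigma=4^{k+1}$. Then
$$
Z_k=D+\sum_{w_i>4^k}(\hat a_i-L_i)-\sum_{|e_i|\ge\sigma}e_i\ \ge\ D+O_\sigma-U_\sigma. \tag{A.6}
$$
For the inequality, note that $o_i\ge\sigma/2$ implies $w_i\ge\hat a_i-L_i\ge o_i>4^k$. Also, $e_i=d_i$ whenever either is positive.

Call the move *good* if $Z_k\ge w$, and *bad* otherwise. A good move lowers $|Z_k|$ by $w$. It changes $Z_j$ by $w$ for $j>k$ and leaves $Z_j$ unchanged for $j<k$. So it lowers $\Phi$ by at least $\frac23w4^{-k}\ge\frac16$. If $F_{\rm b}$ counts the bad moves, then $\Phi\ge0$ gives
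$$
\tfrac16(F-F_{\rm b})\le14(F_{\rm b}+4X+M^*)+\tfrac43(G^*+\hat G). \tag{A.7}
$$
By (A.6), a bad move has $U_\sigma>O_\sigma$ and $D<w+U_\sigma\le2IN$. The move changes no range, so an auction held right after it is useful.

Call a downward step of type (b) *bad* if $z\ge z^*$. At such a step,
$$
0<D=\sum_iL_i-z\le\sum_id_i\le U_1-O_1\le IN,
$$
so an auction held at this step is useful. A grid trade raises $|z-z^*|$ by one at a bad step and lowers it by one otherwise. If $G_{\rm b}$ counts the grid trades at bad steps, then
$$
\hat G\le G^*+2G_{\rm b}. \tag{A.8}
$$

### A.5 Combining the bounds

Bad moves and bad grid trades occur only when $|D|\le2IN$, so a slot contains at most $2IN$ of them. The expected number at irregular moments is thus at most
$$
\sum_t4(IN)^3e^{-\lambda_t}\le\varepsilon/100 .
$$
At regular moments, we compare them with the useful auctions that they trigger:
$$
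\mathbb E G_{\rm b}\le\frac p{1-p}\,\mathbb E V+\frac\varepsilon{100},\qquad
\mathbb E F_{\rm b}\le\frac{B_T}{c}\,\mathbb E V+\frac\varepsilon{100}.
$$
The constant in (A.4) does not depend on $c$. For small $c$, (A.8) therefore gives $\mathbb E\hat G\le G^*+\varepsilon M^*$. Since $B_T\log(IN)=O(\rho)$, we also have $\mathbb E F_{\rm b}=O(\rho M^*)$.

By Lemma 2,
$$
\mathbb E[\text{bids}]\le5c\,\mathbb E F+5B_T\,\mathbb E\hat G/p
\le5c\,\mathbb E F+C\rho(M^*+G^*/\varepsilon).
$$
Insert this bound and (A.5) into (A.7). For small $c$, the multiple of $\mathbb E F$ on the right is absorbed on the left. Hence $\mathbb E F$ and $\mathbb E X$ are $O(\rho(M^*+G^*/\varepsilon))$.

There are $O(F+X)$ reports and orders. The expected number of broadcasts is at most $2(\mathbb E F+\mathbb E\hat G/p)$. This proves the message bound. ∎

## Appendix B. Proof of Propositions 2 and 3

### B.1 Rounding the offline schedule

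Fix an offline schedule with costs $G$ and $M$. Measure energy in lots. Let $a_i^\circ$ be its real accounts, let $z^\circ=\sum_ia_i^\circ$, and put $G'=G/h$.

Starting from zero, define integers $a_i^*$ and $z^*$ in each slot as follows.

1. Move $z^*$ toward $z^\circ$ in unit steps while $|z^*-z^\circ|\ge1$.
2. For each DC that trades with other DCs, add to $a_i^*$ its transfer in lots, rounded down.
3. Move $a_i^*$ toward $a_i^\circ$ in unit steps while $|a_i^*-a_i^\circ|>2$.
4. While $\sum_ia_i^*>z^*$, lower by one some $a_i^*$ that exceeds $a_i^\circ$. Do the opposite while $\sum_ia_i^*<z^*$.

The DC needed in stage 4 exists because $|z^*-z^\circ|<1$. Each step of stage 1 lowers $|z^*-z^\circ|$ by one, so there are at most $G'$ such steps.

Consider $\Psi=\sum_i(|a_i^*-a_i^\circ|-1)^+$. The offline moves together with stage 2 raise it by at most $M+G'$ in total. Each step of stage 3 lowers it by one. Stage 4 does not raise it and keeps every error at most 2.

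So stage 3 takes at most $M+G'$ steps. Stage 4 corrects only the imbalance from the first three stages and takes at most $2(M+G')$ steps. Thus $a^*$ is feasible for P2, with
$$
M^*\le4(M+G/h),\qquad G^*\le G/h .
$$

### B.2 Proof of Proposition 3

The queue bounds follow from $a_i(t)\in K_i(t)$. With $h=\rho/\varepsilon^2$, Proposition 1 bounds the expected grid exchange by
$$
h(G^*+\varepsilon M^*)\le(1+4\varepsilon)G+4\rho M/\varepsilon.
$$
It bounds the expected number of messages by $C\rho M+C\varepsilon G$. ∎

### B.3 Proof of Proposition 2

Let $v(t)$ be the cumulative additional net purchase of DC $i$. It is the projection of $v(t-1)$ onto the interval
$$
E(t)=[S_i(t)-Q,S_i(t)]-a_i(t).
$$
For any sequence $v'(t)\in E(t)$ with $v'(0)=0$,
$$
|v(t)-v(t-1)|+|v(t)-v'(t)|=|v(t-1)-v'(t)|
\le|v(t-1)-v'(t-1)|+|v'(t)-v'(t-1)|. \tag{B.1}
$$
Summing shows that the total variation of $v$ is at most that of $v'$.

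Take $v'(t)$ to be the projection of $a_i^\circ(t)-a_i(t)$ onto $[-2,2]$. It lies in $E(t)$, since $E(t)$ contains $a_i^\circ(t)-a_i(t)$ and meets $[-2,2]$. It changes by at most 4 in a slot where $a_i$ changes or the offline schedule has $u_i\ne0$. In any other slot, it changes by at most the offline $|g_i(t)|$.

The additional exchange of all DCs is therefore at most $4(\text{messages}+M)+G$. Apply Proposition 1 and Section B.1 to an optimal schedule. ∎

## Appendix C. Proof of Proposition 4

Here $a_i$ denotes the real account of an arbitrary protocol. Changing an account by $\delta$ costs at least $\min\{1,|\delta|\}$.

Each cycle starts with all $a_i\le0$, so its first slot costs at least 1. Until the last slot, $a_I\ge Q$, and the other DCs that are not idle have $a_i\ge0$. So, as long as the grid exchange in the cycle is below $Q/2$,
$$
\sum_{i\text{ idle}}|a_i|>Q/2. \tag{C.1}
$$

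**Part (i).** Take $m=m_0$, and always load the idle candidate with the largest $|a_i|$. The protocol is deterministic, so this input can be fixed in advance. While (C.1) holds, each loading costs at least $1/2$. Otherwise the grid exchange has reached $Q/2$. In both cases the cycle costs at least $m/2$, against 4 offline.

**Part (ii).** Take $m=m_0\ge2$, and load the candidates in uniformly random order. Make the cycle *active* with probability $1/m$. In an inactive cycle, $S_I$ stays at zero and the planner pays nothing. The planner's expected cost is at most $4/m$.

Fix the protocol's random bits and the history before the cycle. If an inactive cycle contains a message with probability at least $1/4$, the expected online cost is at least $1/8$.

Otherwise, consider a modified active run in which each candidate is kept silent until the coordinator first addresses it in this cycle. Without broadcasts, an unaddressed candidate has the same view as in a silent inactive cycle. So the modified run equals the true active run with probability at least $3/4$.

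In the modified run, the next candidate addressed depends only on the loading positions of those already addressed. The final idle candidate is therefore among the first $\lfloor m/2\rfloor$ addressed with probability at most $1/2$.

Hence, with probability at least $1/4$, the true active run either sends more than $m/2$ messages or makes no trade with that candidate. In the latter case, the other DCs must buy at least $Q$ from the grid. The expected online cost is again at least $\frac1m\cdot\frac14\cdot\frac m2=\frac18$. The ratio is at least $m/32$.

**Part (iii).** First take $m=I-1$, active cycles and a uniformly random order. If the grid exchange reaches $Q/2$ with probability at least $1/2$, the expected cost is at least $Q/4$.

Otherwise, (C.1) holds before each loading with probability at least $1/2$. It implies $\sum_{i\text{ idle}}\min\{1,|a_i|\}\ge1$. When $r$ candidates are idle, the next loading thus costs at least $1/(2r)$ in expectation. Summing over $r$ gives ratio $\Omega(\min\{Q,\log I\})$.

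For the dependence on $Q$, use a different cycle. Start with the interval $[0,Q]$ and repeat the following $\lfloor\log_4Q\rfloor$ times. Replace the interval by its first or last quarter $[\alpha,\beta]$, chosen at random. Set $S_1=\alpha+Q$ for one slot and $S_1=\beta$ for the next. All other $S_i$ stay at zero.

These two slots force $a_1\ge\alpha$ and then $a_1\le\beta$. With probability at least $1/2$, the previous value of $a_1$ is at distance at least one from $[\alpha,\beta]$. The expected online cost is therefore at least $\frac12\lfloor\log_4Q\rfloor$.

The planner sets $a_1=-a_2$ to a point of the final interval in the first slot, at cost at most 2. The ratio is $\Omega(\log Q)$, and the two bounds together give (iii). ∎
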